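# Boltzmann Machines of Fixed Degree and Temperature are Universal Samplers Exactly Beyond Tree Uniqueness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boltzmann machines with few neighbours per unit and bounded weights are the model run by probabilistic hardware, and are believed to trade mixing time against expressivity. We determine when such machines can reproduce every feedforward generative model at equilibrium, with polynomial size, polynomial mixing time, and outputs read by logarithmic-size majority votes. For maximum degree $\Delta$ and weight bound $\beta$, this is possible if and only if $(\Delta-1)\tanh\beta>1$. Beyond this threshold all weights can be taken equal, so that the model is programmed through its wiring.

| $(\Delta-1)\tanh\beta$ | What the equilibrium can generate |
|---|---|
| $>1$ | The output of any circuit, with polynomial size and mixing time |
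| $=1$ | Not $n$ copies of a fair coin, with votes of size $o(n^{1/3})$ |
| $<1$ | Not two copies of a fair coin, with any decoders on disjoint units |

*Table 1: The three regimes. The last two rows hold for machines of any size.*

## 1 Introduction

A Boltzmann machine generates data by running a Gibbs sampler to equilibrium [1]. Physical implementations limit both the number of neighbours of a unit and the range of the weights [2]. Recent work on such hardware identifies a *mixing–expressivity tradeoff*: fitting well-separated modes creates energy barriers, and barriers slow the sampler down [3, 4]. The proposed remedy is to run a sequence of machines, each clamped to the output of the previous one. This leaves open whether a single machine of fixed degree and weight range must pay that price.

Existing theory mostly treats the two sides separately. Representation theorems show that hidden units make spin systems very expressive [5, 6, 7], but do not make them fast to sample. Sampling theory locates a transition at the tree uniqueness threshold $(\Delta-1)\tanh\beta=1$. Ising models mix rapidly up to this threshold [8, 9], and antiferromagnets are hard to sample in the worst case beyond it [10, 11, 12]. A related transition is known for learning to sample [13]. These results do not say what the rapidly mixing machines can express. Rapidly mixing Gibbs states at constant temperature are known to encode shallow quantum circuits [14], but that construction uses quantum Hamiltonians.

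Our first result is that beyond the threshold, every feedforward generator is approximated by the equilibrium of a rapidly mixing machine. The main tool is a simulation theorem that lowers the degree and the weights of a machine while losing only a polynomial factor in mixing time.

Our second result is that this fails up to and including the threshold, however many hidden units are used.

The threshold for worst-case hardness of sampling is therefore also the threshold for universality with *fast* sampling. To our knowledge this is the first sharp threshold for the generative power of rapidly mixing Boltzmann machines.

## 2 Results

We treat the two sides of the threshold in turn. Throughout, $\Delta\ge3$ and $\beta>0$ are fixed, $\theta=\tanh\beta$, and constants may depend on $\Delta$ and $\beta$. Distances between distributions are in total variation.

A *generator* of size $s$ is a sequence of $s$ Boolean nodes, $n$ of which are outputs. Each node is a fair coin or a function of at most two earlier nodes. In finite precision, this covers autoregressive models, variational autoencoders and diffusion samplers with polynomial overhead.

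### 2.1 Beyond the threshold, machines are universal

**Definition 1.** A *machine* on a graph $(V,E)$ is a distribution on $\{\pm1\}^V$ of the form
$$\pi(\sigma)\propto\exp\Big(\sum_{uv\in E}J_{uv}\sigma_u\sigma_v+\sum_u h_u\sigma_u\Big).$$
It is a *$(\Delta,\beta)$-machine* if all degrees are at most $\Delta$ and all weights $J_{uv}$ and biases $h_u$ lie in $[-\beta,\beta]$. It is *unweighted* if moreover every weight is $-\beta$ and every bias is $0$ or $\beta$.

For a set $B$ of variables, let $\mathcal E_B(f)=\min_g\mathbb E(f-g)^2$, where $g$ ranges over functions that do not depend on $B$. The *relaxation time* $\tau(\pi)\ge1$ is the least $\tau$ such that
$$\operatorname{Var}f\le\tau\sum_{u\in V}\mathcal E_u(f)\quad\text{for all }f.$$
The Gibbs sampler, which resamples one uniformly chosen unit per step, has spectral gap $1/(|V|\tau)$. For a $(\Delta,\beta)$-machine it is therefore within $\xi$ of equilibrium after $O(|V|\tau(|V|+\log(1/\xi)))$ steps, from every initial state.

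**Definition 2.** A *readout* is a list of disjoint sets $R_1,\dots,R_n\subseteq V$ of odd size. Its $i$-th output is the majority sign on $R_i$. The pair $(\Delta,\beta)$ is *universal* if there is a constant $C$ such that, for every generator of size $s$ and every $\varepsilon\in(0,1/2)$, some $(\Delta,\beta)$-machine has a readout within $\varepsilon$ of the generator's output, with
$$|V|,\ \tau(\pi)\le(s/\varepsilon)^C,\qquad |R_i|\le C\log(s/\varepsilon).$$

Votes of logarithmic size cannot be avoided. Given all other units, each unit takes either value with probability at least $b=1/(1+e^{2(\Delta+1)\beta})$. Two outputs therefore disagree with probability at least $b^{|R_1|}$.

**Theorem 1.** *If $(\Delta-1)\tanh\beta>1$, then $(\Delta,\beta)$ is universal, even with unweighted machines.*

The main step is the following.

**Theorem 2.** *Let $(\Delta-1)\tanh\beta>1$ and fix $d\ge1$. Let $\mu$ be a machine with $N$ units, degree at most $d$, and weights and biases in $[-L,L]$. For $\varepsilon\in(0,1/2)$, put $K=L+\log(N/\varepsilon)$. There is an unweighted $(\Delta,\beta)$-machine $\pi$ with $e^{O(K)}$ units and*
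$$\tau(\pi)\le e^{O(K)}\tau(\mu)$$
*that has a readout within $\varepsilon$ of $\mu$, with sets of size $O(K)$.*

Both proofs are in Appendix A.1. In outline, if weights may grow logarithmically, a generator can be encoded so that the sampler walks back and forth along its partial runs. This auxiliary step follows Brownian computation [15] and the tree walk of Sinclair and Jerrum [16]. Its energy is built node by node and analysed from the last node backwards, as is done for deterministic networks in [17].

The difficulty is to return to fixed $\beta$, where no single unit is reliable. Each bit must then be stored in the collective phase of a gadget. The gadget needs inverse-polynomial accuracy, because errors add up across the machine. It must also change phase in polynomial time.

The gadgets used in hardness proofs [10, 11, 12, 18] meet the first requirement. They do so with random graphs of polynomial size, whose phases are separated by large barriers. We instead chain polynomially many segments of logarithmic size. The length of the chain gives accuracy, and its small cross-section keeps the barrier logarithmic.

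Conversely, a polynomially long run of a Gibbs sampler can be approximated by a generator of polynomial size. So unweighted machines with polynomial size and relaxation time approximate exactly the efficiently samplable distributions. This holds already for degree three and any $\beta>\frac12\log3$.

### 2.2 Up to the threshold, machines cannot copy a coin

Let $\mathsf{Copy}_n$ be the uniform distribution on the two constant vectors in $\{\pm1\}^n$. It has a generator of size $n$.

**Theorem 3.** *If $(\Delta-1)\tanh\beta\le1$, then $(\Delta,\beta)$ is not universal. More precisely, there is $c>0$ such that the following hold for every $(\Delta,\beta)$-machine.*

*(a) Any readout within $1/4$ of $\mathsf{Copy}_n$ has $\sum_i|R_i|\ge c\,n^{4/3}$.*

*(b) Suppose $(\Delta-1)\tanh\beta<1$. For all disjoint $A,B\subseteq V$ and all $\pm1$-valued $f,g$, the law of $(f(\sigma_A),g(\sigma_B))$ is at distance at least $c$ from $\mathsf{Copy}_2$.*

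The proof is in Appendix A.2. If $n$ outputs move together, a bias of order $1/n$ decides their common sign. Up to the threshold, however, a bias of size $t$ moves each marginal by only $O(t^{1/3})$. The readout must therefore be spread over many units.

## 3 Discussion

Theorems 1 and 3 classify every pair $(\Delta,\beta)$, including the critical ones. At the level of polynomial resources, the mixing–expressivity tradeoff disappears as soon as the weight range passes the uniqueness threshold. Up to the threshold, the limitation cannot be removed by adding hidden units or by waiting longer.

The positive result needs no finely tuned weights. An unweighted machine is specified by a graph and a set of biased units, and path lengths take the place of real parameters.

The results have three limits. The exponent in Theorem 1 is large and depends on $(\Delta,\beta)$, so the construction is not a practical compiler and says nothing about training. The graph depends on the generator, and a prescribed lattice may have a different threshold. Finally, at the critical point we do not rule out universality with much larger votes than Definition 2 allows.

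## References

[1] D. Ackley, G. Hinton, T. Sejnowski. A learning algorithm for Boltzmann machines. *Cognitive Science*, 1985.

[2] V. Dumoulin, I. Goodfellow, A. Courville, Y. Bengio. On the challenges of physical implementations of RBMs. arXiv:1312.5258.

[3] A. Jelinčič et al. An efficient probabilistic hardware architecture for diffusion-like models. arXiv:2510.23972.

[4] M. Amico et al. Thermalizing stochastic programs. arXiv:2608.01615.

[5] G. Montúfar. Deep narrow Boltzmann machines are universal approximators. arXiv:1411.3784.

[6] G. De las Cuevas, T. Cubitt. Simple universal models capture all classical spin physics. *Science*, 2016.

[7] T. Reinhart, G. De les Coves. Going deep, reaching further: What can Boltzmann machines efficiently represent? arXiv:2610.39731.

[8] E. Mossel, A. Sly. Exact thresholds for Ising–Gibbs samplers on general graphs. *Ann. Probab.*, 2013.

[9] X. Chen, Z. Chen, Y. Yin, X. Zhang. Rapid mixing at the uniqueness threshold. *STOC*, 2025.

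[10] A. Sly. Computational transition at the uniqueness threshold. *FOCS*, 2010.

[11] A. Sly, N. Sun. Counting in two-spin models on $d$-regular graphs. *Ann. Probab.*, 2014.

[12] A. Galanis, D. Štefankovič, E. Vigoda. Inapproximability of the partition function for the antiferromagnetic Ising and hard-core models. *Combin. Probab. Comput.*, 2016.

[13] A. Risteski, T.-D. Vuong. A computational phase transition for learning-to-sample from Ising models. arXiv:2605.24752.

[14] T. Bergamaschi, C.-F. Chen, Y. Liu. Quantum computational advantage with constant-temperature Gibbs sampling. *FOCS*, 2024.

[15] C. Bennett. The thermodynamics of computation: a review. *Int. J. Theor. Phys.*, 1982.

[16] A. Sinclair, M. Jerrum. Approximate counting, uniform generation and rapidly mixing Markov chains. *Inf. Comput.*, 1989.

[17] B. van Zwol. Predictive coding graphs are a superset of feedforward neural networks. arXiv:2603.06142.

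[18] J.-Y. Cai, A. Galanis, L. Goldberg, H. Guo, M. Jerrum, D. Štefankovič, E. Vigoda. #BIS-hardness for 2-spin systems on bipartite bounded degree graphs in the tree non-uniqueness region. arXiv:1311.4451.

[19] D. Weitz. Counting independent sets up to the tree threshold. *STOC*, 2006.

[20] A. Blanca, P. Caputo, Z. Chen, D. Parisi, D. Štefankovič, E. Vigoda. On mixing of Markov chains: coupling, spectral independence, and entropy factorization. arXiv:2103.07459.

[21] N. Berger, C. Kenyon, E. Mossel, Y. Peres. Glauber dynamics on trees and hyperbolic graphs. *Probab. Theory Relat. Fields*, 2005.

## A Proofs

We write $p=e^{\pm x}p'$ if $e^{-x}\le p/p'\le e^x$ pointwise. Two such distributions are within distance $x$. Their variances, and their forms $\mathcal E_B$, agree up to a factor $e^x$, since each is a minimum of expressions $\mathbb E(f-g)^2$. We also use
$$\mathcal E_u(f)\ge\tfrac12\sum_{\{\sigma,\sigma'\}}\min\{\pi(\sigma),\pi(\sigma')\}\,(f(\sigma)-f(\sigma'))^2,\tag{1}$$
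where the sum is over unordered pairs that differ only at $u$.

The *cutwidth* of a graph is the least $\chi$ such that, in some ordering of the vertices, at most $\chi$ edges leave each prefix.

### A.1 Beyond the threshold, machines are universal

Assume $(\Delta-1)\theta>1$. A *gadget* is an unweighted machine without biases, with distinguished units of degree at most $\Delta-1$, called *ports*. The law of its ports is invariant under flipping all signs. The *star law* with strengths $m_1,\dots,m_k\in(0,1)$ is
$$Q=\tfrac12(Q_++Q_-),\qquad Q_y(a)=\prod_{j=1}^k\frac{1+m_jya_j}{2}.$$
We call $y$ the *phase*.

We use the following case of [18, Lemma 9, with Definitions 6 and 7], restricted to the positive terminals.

**Fact.** *There are $0<q^-<q^+<1$ such that, for all $k\ge1$ and $\eta>0$, some gadget with $k$ ports has a function $Y(\sigma)\in\{\pm\}$ with the following properties. Each value of $Y$ has probability at least $(1-\eta)/2$. Given $Y=\pm$, the port law is pointwise within a factor $1\pm\eta$ of that of independent spins, each positive with probability $q^\pm$.*

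Each port is unbiased by symmetry, so letting $\eta\to0$ gives $q^++q^-=1$. Put $m=2q^+-1\in(0,1)$. Then for all $k$ and $\alpha>0$, some gadget has port law $e^{\pm\alpha}Q$ with all strengths equal to $m$. We need this only for constant $k$ and $\alpha$.

Join two ports with spins $a,a'$ by a new path of $\ell$ edges, and sum over its interior. This multiplies the weight of a configuration by a constant times $1+(-\theta)^\ell aa'$. If $a,a'$ are independent with means $m'y$ and $m''y'$, this factor averages to
$$1+m'm''(-\theta)^\ell yy'.\tag{2}$$
A path with $\ell=2$ is called a *link*. Put $\gamma=(1-\theta^2m^2)/(1+\theta^2m^2)<1$.

**Lemma 1 (small gadgets).** *For every $\alpha>0$ there is $C$ such that, for all $k$, some gadget with $k$ ports and at most $Ck$ units has port law $e^{\pm\alpha k}Q$, with all strengths $m$.*

*Proof.* Take an expander on $k$ vertices. It has degrees at most $d_0$, and at least $h_0|U|$ edges leave each set $U$ with $|U|\le k/2$, for absolute constants $d_0,h_0>0$. Choose an integer $D$ with
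$$1+\gamma^{Dh_0}\tfrac{1+m}{1-m}\le e^{\alpha/4}.$$
At each vertex, place a copy of a gadget with $d_0D+1$ ports and port law $e^{\pm\alpha/4}Q$. Add $D$ links for each edge of the expander, using each port at most once. Keep one unused port of each copy as a port of the new gadget.

By (2), the weight of a configuration $a$ of these ports is a constant times
$$e^{\pm\alpha k/4}\sum_{y\in\{\pm1\}^k}\gamma^{D\,\mathrm{cut}(y)}\prod_i\frac{1+my_ia_i}{2},$$
where $\mathrm{cut}(y)$ counts the expander edges whose ends disagree. The two constant vectors $y$ contribute $2Q(a)$ to the sum. Every $y$ differs from a constant vector on a set $U$ of size at most $k/2$. Its term is at most $(\gamma^{Dh_0}\frac{1+m}{1-m})^{|U|}$ times the term of that vector. So the sum lies between $2Q(a)$ and $2e^{\alpha k/4}Q(a)$. Normalizing proves the lemma. ∎

**Lemma 2 (thin, accurate gadgets).** *For every $k$, some gadget with $k$ ports, $e^{O(k)}$ units and cutwidth $O(k)$ has port law $\exp(\pm e^{-k})\,Q$, with all strengths in $[m/2,(1+m)/2]$.*

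*Proof.* Fix $\alpha>0$ with $\gamma\le e^{-8\alpha}$ and $4\sqrt\alpha\le\min\{m,1-m\}$. Let $r$ be a large constant multiple of $k$, and put $\ell=\lceil re^{2\alpha r}\rceil$ and $M=k\ell$.

Lemma 1 gives a gadget with $3r$ ports, $O(r)$ units and port law $\rho Q$, where $\rho=e^{\pm\alpha r}$ and $\rho(-a)=\rho(a)$. Take $M$ copies, called segments. Divide the ports of each into $r$ left, $r$ right and $r$ spare ports. Link the right ports of segment $i$ to the left ports of segment $i+1$.

Let $a_i$ be the port configuration of segment $i$. The joint law of the $a_i$ is the marginal of
$$\nu(y,a)\propto\prod_{i=1}^M Q_{y_i}(a_i)\rho(a_i)\prod_{\text{links }uv}(1+\theta^2\sigma_u\sigma_v),$$
where $\sigma_u,\sigma_v$ are the spins of the two ports of a link.

*The phases agree.* Delete the factors $\rho(a_i)$ and $\rho(a_{i+1})$. This changes probabilities by a factor of at most $e^{4\alpha r}$. Summing over the ports of the links between these two segments now gives $(1+\theta^2m^2y_iy_{i+1})^r$. The remaining factors split into a left part and a right part, each invariant under flipping all of its variables. Hence
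$$\nu(y_i\ne y_{i+1})\le e^{4\alpha r}\gamma^r\le e^{-4\alpha r}.$$
So $y$ is constant, except with probability at most $Me^{-4\alpha r}\le2kre^{-2\alpha r}$.

*Distant segments are nearly independent.* Condition on $y\equiv+1$. For $0\le i\le M$, let $\xi_i$ consist of the spare and right ports of segment $i$ and the left ports of segment $i+1$, where these exist. The factor $\rho(a_i)$ depends only on $(\xi_{i-1},\xi_i)$, and all other factors split over the individual $\xi_i$.

Thus $(\xi_i)$ is a Markov chain. Its transition probabilities are proportional to $\rho(a_i)u_i(\xi_i)$ for some probability vector $u_i$, so they are at least $e^{-2\alpha r}u_i(\xi_i)$. Two copies of the chain can therefore be coupled within $\ell$ steps, except with probability $(1-e^{-2\alpha r})^\ell\le e^{-r}$. It follows that $(\xi_\ell,\xi_{2\ell},\dots,\xi_{k\ell})$ is within $ke^{-r}$ of the product of its marginals.

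*Each segment has a good spare port.* Keep the conditioning. Without the factor $\rho(a_i)$, the spare ports of segment $i$ would be independent with mean $m$. Their actual law thus has density at most $e^{2\alpha r}$, and relative entropy at most $2\alpha r$, with respect to this product law.

Relative entropy with respect to a product law is at least the sum of the coordinate relative entropies. So one spare port has relative entropy at most $2\alpha$. By Pinsker's inequality, its mean is within $2\sqrt\alpha$ of $m$. Choose such a port in segment $j\ell$ as the $j$-th port of the new gadget, and let $m_j\in[m/2,(1+m)/2]$ be its mean.

The case $y\equiv-1$ is symmetric and equally likely. The port law is therefore within $2kre^{-2\alpha r}+ke^{-r}$ of the star law with strengths $m_j$. Every configuration has star probability at least $((1-m)/4)^k$. If $r/k$ is a large enough constant, the relative error is at most $e^{-k}/2$, as required.

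There are $O(Mr)=e^{O(k)}$ units. Listing the segments in order, with the midpoints of the links between them, gives cutwidth $O(r)=O(k)$. ∎

**Proof of Theorem 2.** Let $q=\Theta(K)$ be odd, with $q/K$ large enough, and put $k=(d+2)q$. For each unit $i$ of $\mu$, take a copy $G_i$ of the gadget of Lemma 2. Reserve $q$ ports for each edge at $i$, another $q$ for the bias, and $q$ for the readout set $R_i$.

*Encoding the parameters.* By (2), a path of $\ell\ge1$ edges between ports of strengths $m',m''$ acts on the two phases as a weight
$$v_\ell=\operatorname{artanh}\big(\kappa(-\theta)^\ell\big),\qquad\kappa=m'm''.$$
A pendant path of $\ell$ edges whose far end has bias $\beta$ acts on one phase as a bias of the same form, with $\kappa=m'\theta$. In both cases the sign of $v_\ell$ alternates with $\ell$, and
$$\tfrac14m^2\theta^{\ell+1}\le|v_\ell|\le\beta\theta^{\ell-1}.$$

We approximate each parameter of $\mu$ greedily, using fresh ports at each step. If the remaining error is $x\neq0$, choose the least $\ell$ of the correct parity with $\beta\theta^{\ell-1}\le|x|$. Then $c\min\{1,|x|\}\le|v_\ell|\le|x|$ for a constant $c>0$. Stop once the error is at most $\varepsilon/(8(d+1)N)$. This takes $O(K)$ paths of length $O(K)$, with constants independent of $q$, so the reserved ports suffice. The result is an unweighted $(\Delta,\beta)$-machine $\pi$ with $e^{O(K)}$ units.

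*An ideal model.* The weight that $G_i$ contributes to $\pi$ is its port law times the conditional law of its interior given its ports. Replace the port law by $Q_{y_i}$, where $y_i$ is a new variable, and call the resulting distribution $\tilde\pi(y,\sigma)$. Its $\sigma$-marginal is $\exp(\pm2Ne^{-k})\pi$, and hence $e^{\pm\varepsilon/4}\pi$.

Call an added path together with its ports a *connector*, and count each unused port as a connector too. Then $\tilde\pi$ can be sampled in three stages.

1. Draw $y$ from a machine $\mu'$ whose parameters are the greedy approximations. There are at most $(d+1)N$ parameters, so $\mu'=e^{\pm\varepsilon/4}\mu$ and $\tau(\mu')\le2\tau(\mu)$.
2. Draw the connectors independently. Each depends only on the phases of the gadgets it touches.
3. Draw the gadget interiors independently. Each depends only on its own ports.

*Accuracy.* Given $y$, the spins in $R_i$ are independent, and each has correlation at least $m/2$ with $y_i$. By Hoeffding's inequality, their majority differs from $y_i$ with probability at most $e^{-qm^2/8}\le\varepsilon/(2N)$. So the readout of $\pi$ is within $\varepsilon/4+\varepsilon/2+\varepsilon/4$ of $\mu$.

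*Mixing.* Let $\Lambda_i$ consist of $G_i$, the paths attached to it, and the gadgets of the neighbours of $i$. Apply Lemma 5 (Appendix B) to stage 2 and then to stage 3. This produces one block for each phase, with coefficient $\tau(\mu')$, and one block for each connector and each interior, with coefficient $1$.

The blocks arising from $y_i$, from the at most $k$ connectors touching $G_i$, and from the interior of $G_i$ all lie in $\Lambda_i\cup\{y_i\}$. Since $\mathcal E_B$ increases with $B$,
$$\operatorname{Var}_{\tilde\pi}f\le(2\tau(\mu)+k+1)\sum_i\mathcal E^{\tilde\pi}_{\Lambda_i\cup\{y_i\}}(f).$$
For $f=f(\sigma)$, restrict the minima on the right to functions of $\sigma$ alone, and compare with $\pi$. This gives
$$\operatorname{Var}_\pi f\le2(2\tau(\mu)+k+1)\sum_i\mathcal E^\pi_{\Lambda_i}(f).\tag{3}$$

The graph induced on $\Lambda_i$ has cutwidth $O(k)$. To see this, list its gadgets and then its paths one after another, and note that each of its at most $(d+1)k$ ports has at most one edge leaving its gadget. Conditioning on the units outside $\Lambda_i$ only changes biases. Lemma 6 therefore gives
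$$\mathcal E^\pi_{\Lambda_i}(f)\le e^{O(k)}\sum_{u\in\Lambda_i}\mathcal E^\pi_u(f).$$
Each unit lies in at most $d+1$ of the sets $\Lambda_i$, so (3) yields $\tau(\pi)\le e^{O(K)}\tau(\mu)$. ∎

It remains to supply a suitable $\mu$.

**Lemma 3.** *For every generator of size $s$ and every $\varepsilon\in(0,1/2)$, there is a machine $\mu$ with $O(s)$ units, degree at most $23$, parameters of size $O(\log(s/\varepsilon))$ and $\tau(\mu)=O(s^2/\varepsilon)$, whose marginal on some $n$ units is within $\varepsilon/2$ of the generator's output.*

*Proof.* Insert copy gates so that every node feeds at most two others and every output is a copy gate. Append a final constant node with no inputs. Let $T=O(s)$ be the number of nodes, and put $\lambda=4T/\varepsilon$ and $\delta=\varepsilon/(100T^3)$.

A gate has one *row* $r$ for each assignment to its inputs. We write $r(p)$ for the value assigned to input $p$, and call the resulting gate value the value of the row. A coin has two rows, with values $0$ and $1$. Node $t$ gets a group of at most four units $z_{t,r}\in\{0,1\}$, one per row.

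Let $S_t$ count the active units in group $t$, with $S_0=1$. Let $S_t^v$ count those whose row has value $v$. Define
$$H(z)=\sum_{t,r}z_{t,r}\Big[(1-S_{t-1})+\sum_{p\text{ input of }t}\big(1-S_p^{r(p)}\big)\Big]+18\sum_{t=1}^T\binom{S_t}{2}$$
and
$$\mu(z)\propto w(z)=\delta^{H(z)}\prod_{t=1}^T c_t^{S_t}.$$
Here $c_t=1/2$ for coins, $c_T=\lambda$, and $c_t=1$ otherwise. After the substitution $\sigma=2z-1$, this is a machine with the stated size, degree and parameters.

*A tree on configurations.* Call $z$ *crowded* if some $S_t\ge2$. In that case, let $z^-$ be obtained by switching off the first active unit in the first such group. That unit's bracket is at least $-9$, and the unit occurs at most $8$ times in other brackets. So $H(z)-H(z^-)\ge18-9-8=1$. Group $T$ has only one unit, so $c_t\le1$, and
$$w(z)\le\delta\,w(z^-).\tag{4}$$
If $z\ne0$ is not crowded, let $z^-$ be obtained by emptying its last occupied group.

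The map $z\mapsto z^-$ defines a tree with root $0$ and depth at most $4T$. Let $W(z)$ be the total weight of the subtree at $z$. We claim that
$$W(z)\le\lambda e^{\varepsilon/2}w(z).\tag{5}$$
By (4), a configuration and the descendants reached from it through crowded configurations together have at most $(1+\delta)^{4T}$ times its weight. This proves (5) for crowded $z$. For uncrowded $z$, it leaves only the uncrowded descendants to be counted.

On uncrowded configurations, every term in a bracket is $0$ or $1$. The weight is a product over groups, in which empty groups contribute $1$. Given the earlier groups, the sum of a group's factor over its rows is at most $1+4\delta$, because at most one row of a gate matches its inputs. The sum is at most $4\delta$ if the preceding group is empty. For group $T$, both bounds are multiplied by $\lambda$.

Let $t$ be the last occupied group of $z$, with $t=0$ at the root. The uncrowded descendants of $z$ agree with it up to group $t$. Classify them by their set $A\subseteq\{t+1,\dots,T\}$ of further occupied groups. Let $j$ count the maximal intervals of $A$ that do not start at $t+1$. Summing over rows from the last group backwards, the class of $A$ has weight at most
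$$w(z)\,(1+4\delta)^T(4\delta)^j\lambda^{\mathbf 1[T\in A]}.$$
For $j=0$, at most $T$ sets omit $T$ and at most one contains it. For each $j\ge1$ there are at most $2T^{2j+1}$ sets. Hence
$$\frac{W(z)}{w(z)}\le e^{8\delta T}\big(T+\lambda+16\lambda\delta T^3\big)\le\lambda e^{\varepsilon/2},$$
which proves (5).

*Accuracy.* At the root, (5) bounds the partition function by $W(0)\le\lambda e^{\varepsilon/2}$. The configuration encoding a complete run of the generator has weight $\lambda$ times the probability of that run. So $\mu$ is at least $e^{-\varepsilon/2}$ times the law of a run, and is within $\varepsilon/2$ of it. Read each output from the row of its copy gate that has value $1$.

*Mixing.* Cauchy–Schwarz along paths to the root gives
$$\operatorname{Var}f\le\mathbb E(f-f(0))^2\le4T\sum_{z\ne0}\frac{W(z)}{W(0)}\big(f(z)-f(z^-)\big)^2.$$
Since $W(z)\le W(z^-)$, (5) gives $W(z)\le\lambda e^{\varepsilon/2}\min\{w(z),w(z^-)\}$. By (1), $\tau(\mu)\le8T\lambda e^{\varepsilon/2}=O(s^2/\varepsilon)$. ∎

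**Proof of Theorem 1.** Apply Theorem 2 with accuracy $\varepsilon/2$ to the machine of Lemma 3, and keep the readout sets of its $n$ output units. Here $d=23$ and $K=O(\log(s/\varepsilon))$, which gives all the bounds in Definition 2. ∎

### A.2 Up to the threshold, machines cannot copy a coin

Fix a graph of degree at most $\Delta$ and weights in $[-\beta,\beta]$. For arbitrary real biases $h$, define $x_u(h)$ by $\mathbb E\sigma_u=\tanh x_u(h)$.

**Lemma 4.** *Let $\|h-h'\|_\infty\le t$. If $(\Delta-1)\theta\le1$, then $|x_u(h)-x_u(h')|\le Ct^{1/3}$ for $t\le t_0$, where $C,t_0>0$ are constants. If $(\Delta-1)\theta<1$, then $|x_u(h)-x_u(h')|\le2t/(1-(\Delta-1)\theta)$.*

*Proof.* We use Weitz's recursion [19]. Let $u$ have neighbours $v_1,\dots,v_d$, with weights $J_1,\dots,J_d$. Delete $u$, and let $Z_j$ be the partition function after shifting the bias of $v_i$ by $+J_i$ for $i\le j$ and by $-J_i$ for $i>j$. Telescoping $Z_d/Z_0$ gives
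$$x_u=h_u+\sum_{j=1}^d g_{J_j}(x^{(j)}),\qquad g_J(x)=\tfrac12\log\frac{\cosh(x+J)}{\cosh(x-J)}.\tag{6}$$
Here $x^{(j)}$ is the value of $x_{v_j}$ in the smaller machine with these shifts at all $v_i\ne v_j$. The shifts do not depend on $h$, and $v_j$ has degree at most $\Delta-1$ in the smaller machine.

The function $|g_J'(x)|=\sinh(2|J|)/(\cosh2J+\cosh2x)$ increases with $|J|$ and decreases with $|x|$. Hence $|g_J(x)-g_J(x')|\le\omega(|x-x'|)$, where $\omega(D)=2g_\beta(D/2)$. The function $\omega$ is increasing, satisfies $\omega(D)\le\theta D$, and has the expansion
$$\omega(D)=\theta D-\tfrac1{12}\theta(1-\theta^2)D^3+O(D^5).$$

Suppose $D\ge0$ satisfies $t+(\Delta-1)\omega(D)\le D$. By (6) and induction on the number of units, $|x_u(h)-x_u(h')|\le D$ whenever $u$ has degree at most $\Delta-1$. One more use of (6) gives the bound $t+\Delta\omega(D)\le2D$ for every $u$.

If $(\Delta-1)\theta\le1$ and $t$ is small, the expansion lets us take $D=O(t^{1/3})$. If $(\Delta-1)\theta<1$, we can take $D=t/(1-(\Delta-1)\theta)$. ∎

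**Proof of Theorem 3.** (a) Let $R=\bigcup_iR_i$. Since $|R|\ge n$, we may assume that $n$ is large. Put $S=\sum_{u\in R}\sigma_u$. Each of the two constant outputs has probability at least $1/4$, so the same holds for the events $S\ge n$ and $S\le-n$.

The function $\psi(t)=\log\mathbb Ee^{tS}$ is convex and vanishes at $0$. For $t=3/n$ we have $\psi(\pm t)\ge3-\log4>3/2$. Therefore
$$\psi'(t)-\psi'(-t)\ge\frac{\psi(t)+\psi(-t)}{t}>n.$$
But $\psi'(\pm t)$ is the mean of $S$ after the biases on $R$ are shifted by $\pm t$. By Lemma 4, the left side is at most $C|R|(6/n)^{1/3}$. Hence $|R|\ge cn^{4/3}$. Universality would give $|R|=O(n\log n)$, so $(\Delta,\beta)$ is not universal.

(b) We use [20, Theorem 1.7]. Consider a spin system of degree at most $\Delta$. Suppose that, after conditioning on any set of spins, the marginals of the other spins are at least $b>0$, and the influence matrix has largest eigenvalue at most $\eta$. This matrix has entries
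$$\pi(\sigma_v=a'\mid\sigma_u=a)-\pi(\sigma_v=a')$$
for $u\ne v$, and zero for $u=v$. The theorem, applied to the two blocks $A$ and $V\setminus A$, gives
$$\operatorname{Ent}F\le C\big(\mathbb E\operatorname{Ent}_AF+\mathbb E\operatorname{Ent}_{V\setminus A}F\big)$$
for all $F\ge0$, with $C=C(b,\eta,\Delta)$. Here $\operatorname{Ent}_A$ is the entropy functional conditional on the spins outside $A$. Expanding around $F=1$ to second order yields
$$\operatorname{Var}f\le C\big(\mathcal E_A(f)+\mathcal E_{V\setminus A}(f)\big).\tag{7}$$

The marginal bound holds with the constant $b$ of Section 2.1. For the eigenvalue bound, note that
$$\frac{\partial x_u}{\partial h_v}=\pi(\sigma_v=1\mid\sigma_u=1)-\pi(\sigma_v=1\mid\sigma_u=-1).$$
By Lemma 4, the influence matrix thus has absolute row sums at most $4/(1-(\Delta-1)\theta)$. Conditioning only deletes units and changes biases, so this bound persists. Hence (7) applies.

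Let $\zeta$ be the distance of the law of $(f,g)$ from $\mathsf{Copy}_2$. Since $f$ depends only on $A$, we have $\mathcal E_{V\setminus A}(f)=0$. Since $g$ does not depend on $A$, we have $\mathcal E_A(f)\le\mathbb E(f-g)^2\le4\zeta$. Also $\operatorname{Var}f\ge1-4\zeta^2$. So (7) gives $1-4\zeta^2\le4C\zeta$, and therefore $\zeta\ge1/(4C+4)$. ∎

## B Variance inequalities

We prove the two standard comparison tools used for Theorem 2. The second is the cutwidth bound of [21], written for weights of either sign and arbitrary biases.

**Lemma 5.** *Suppose a random vector $X$ satisfies $\operatorname{Var}g\le\sum_Bc_B\mathcal E_B(g)$ for all $g$, where $c_B\ge0$. Let $Z_1,Z_2,\dots$ be finitely many variables, independent given $X$, where the conditional law of $Z_j$ depends only on the coordinates in a set $I_j$. Put $B^+=B\cup\{Z_j:I_j\cap B\ne\emptyset\}$. Then every $f(X,Z)$ satisfies*
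$$\operatorname{Var}f\le\sum_Bc_B\mathcal E_{B^+}(f)+\sum_j\mathcal E_{Z_j}(f).$$

*Proof.* Put $g=\mathbb E[f\mid X]$, so that $\operatorname{Var}f=\operatorname{Var}g+\mathbb E\operatorname{Var}(f\mid X)$. The Efron–Stein inequality bounds the last term by $\sum_j\mathcal E_{Z_j}(f)$.

Let $\varphi$ attain the minimum defining $\mathcal E_{B^+}(f)$. Then $\mathbb E[\varphi\mid X]$ does not depend on $B$. By Jensen's inequality,
$$\mathcal E_B(g)\le\mathbb E\big(\mathbb E[f-\varphi\mid X]\big)^2\le\mathcal E_{B^+}(f).$$
Applying the hypothesis to $g$ finishes the proof. ∎

**Lemma 6.** *A machine with $N$ units, cutwidth $\chi$, weights in $[-\beta,\beta]$ and arbitrary biases has $\tau\le2Ne^{4\beta\chi}$.*

*Proof.* Order the units to attain the cutwidth. Draw $x,x'$ independently from $\pi$, and put $z^j=(x'_{\le j},x_{>j})$ and $\bar z^j=(x_{\le j},x'_{>j})$. The map $(x,x')\mapsto(z^j,\bar z^j)$ is a bijection. It changes the total energy only on edges that cross the cut, by at most $4\beta$ each. Hence $\Pr(z^j=z)\le e^{4\beta\chi}\pi(z)$ for all $j$ and $z$.

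The probability that $(z^{j-1},z^j)=(z,z')$ is therefore at most $e^{4\beta\chi}\min\{\pi(z),\pi(z')\}$. By Cauchy–Schwarz and (1),
$$\operatorname{Var}f=\tfrac12\mathbb E\big(f(x)-f(x')\big)^2\le\frac N2\sum_j\mathbb E\big(f(z^j)-f(z^{j-1})\big)^2\le2Ne^{4\beta\chi}\sum_j\mathcal E_j(f).\qquad∎$$
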